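# Subquadratic algorithms for nonnegative quadratic programming in support vector machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a support vector machine (SVM) can be trained in less time than it takes to write down its kernel matrix. Take $N$ examples in $d$ dimensions, a Gaussian kernel of any width, and any fixed soft margin penalty. Our algorithm solves the primal and dual problems to any fixed relative accuracy in $\tilde O(d^2N^{1.63})$ operations, with no assumptions on the data. If the classes are separable with margin $\gamma\ge N^{-1/2}$, it finds a hyperplane of nearly maximum margin in $\tilde O(d^2N\gamma^{-1.26})$ operations, where earlier methods need order $N\gamma^{-2}$. Similar bounds hold for polynomial kernels, and for kernel ridge and logistic regression. The main ingredient is a fast method for signed kernel sums whose error is proportional to what remains after the positive and negative terms cancel. We then show that the entire optimization costs little more than one such sum.

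## 1 Introduction

A support vector machine compares examples through a kernel, and its training problem has one coefficient for every pair of them. The kernel frees the cost of training from the dimension of the feature space. In return, a data set of only $Nd$ numbers defines a quadratic program with $N^2$ coefficients. This growth has long been the main obstacle to using SVMs on large data sets.

One line of work seeks better iterations for the quadratic program. Sequential minimal optimization [23] changes two variables at a time. Sha, Saul, and Lee [26] split the matrix of the program into positive and negative parts, and obtain multiplicative updates that change all the variables at once. Later methods reduce the number of matrix-vector products needed at margin $\gamma$ to $\tilde O(\gamma^{-1})$ [25] and then to $\tilde O(\gamma^{-2/3})$ [14]. A single product with the kernel matrix, however, already takes $N^2$ operations. Perceptron-like methods avoid full products and use about $N\gamma^{-2}$ kernel values [8, 9], which is again quadratic at $\gamma=N^{-1/2}$.

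A second line of work approximates the matrix. Random features [24], Nyström sampling [18], and oblivious sketches [1] help when its effective rank is small. Series expansions help when the dimension or the diameter of the data is small [2, 11]. Hashing helps when the coefficients of a kernel sum have one sign [3, 7], or when most entries are negligible [13]. Each of these conditions can fail for an ordinary SVM.

In this paper we give an algorithm that needs none of them. To our knowledge, it is the first to train soft margin Gaussian SVMs in strongly subquadratic time on arbitrary data of high dimension, here any $d\le N^{0.18}$. Its guarantees refer to the original kernel and the usual objective function. We treat kernel sums first, then a general class of loss functions, and finally SVMs as a special case.

## 2 Signed kernel sums

Let $K$ be the Gram matrix of $x_1,\dots,x_N\in\mathbb R^d$ for one of two kernels:

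- The Gaussian kernel $\exp(-\|x-x'\|^2/2\sigma^2)$, with any $\sigma>0$. Here we set $c_K=d^2$.
- The polynomial kernel $(1+x\cdot x')^k$, divided by its largest diagonal entry. Here we set $c_K=k^2d^2$.

In both cases $K_{ii}\le1$. A vector $\beta\in\mathbb R^N$ describes a weight vector in feature space, with norm $\|\beta\|_K=(\beta^TK\beta)^{1/2}$ and outputs $K\beta$. Our first problem is to approximate these outputs.

The measure of error matters. At the hard margin solution, $\|\beta\|_1=\|\beta\|_K^2=\gamma^{-2}$ [26, eq. (23)]. Thus the positive and negative examples cancel down to the square root of their total weight. To obtain outputs with constant error, a guarantee of the form $\delta\|\beta\|_1$ requires $\delta\approx\gamma^2$, and coresets [22] then use about $\gamma^{-2}$ terms per output. A guarantee of the form $\delta\|\beta\|_K$ requires only $\delta\approx\gamma$, but random features use $\delta^{-2}$ terms to achieve it. We obtain the second kind of guarantee at a cost of about $\delta^{-1.26}$ per output.

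We count operations on real numbers, including elementary functions, and charge $O(n^3)$ for diagonalizing a symmetric $n\times n$ matrix. All guarantees hold with probability at least $1-\eta$. The notation $\tilde O$ hides powers of the logarithms of $N$, $d$, $1/\eta$, and the size and accuracy parameters of the statement. We use the following result of Le Gall [15]: *a matrix product whose three dimensions are $n,n,n^2$, in any order, can be computed in $O(n^{3.26})$ operations.*

### 2.1 Product kernels

Call $K$ a *product kernel* with $k$ factors of dimension $D\ge2$ if we are given vectors $\psi_l(i)\in\mathbb R^D$, of norm at most one, such that

$$K_{ij}=\prod_{l=1}^k\psi_l(i)\cdot\psi_l(j).\tag{1}$$

The polynomial kernel has this form with $D=d+1$. Appendix A shows that the Gaussian kernel has it up to negligible error, with $k=O(d\log N)$ and polylogarithmic $D$, whatever the diameter of the data. We write

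$$\chi_l(i)=\psi_{l+1}(i)\otimes\cdots\otimes\psi_k(i),\qquad\chi_k(i)=1.$$

These vectors are never formed explicitly.

### 2.2 Splitting the kernel

Fix an integer $r\ge1$ and a nonempty set $U$ of examples whose outputs are wanted. We absorb the factors one at a time, keeping a *head* of dimension $r$ and shedding a *tail* whose second moment is small in every direction.

Let $h_0(i)=(1,0,\dots,0)\in\mathbb R^r$. For $l=1,\dots,k$, form

$$v_l(i)=h_{l-1}(i)\otimes\psi_l(i),\qquad\Sigma_l=\frac1{|U|}\sum_{i\in U}v_l(i)v_l(i)^T.$$

Let $\Sigma_l$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenvectors $e_a$, and put $\tau_l=\sigma_r$. Set $c_a=\tau_l/\sigma_a$ if $\sigma_a>\tau_l$, and $c_a=1$ otherwise. For all $N$ examples, define

$$t_l(i)_a=\sqrt{c_a}\;e_a\cdot v_l(i),\qquad h_l(i)_a=\sqrt{1-c_a}\;e_a\cdot v_l(i).\tag{2}$$

The coordinates of $h_l(i)$ vanish for $a\ge r$, so we again regard it as a vector in $\mathbb R^r$. This sweep follows the tensor-train decomposition [21], with eigenvalues shrunk as in Frequent Directions [16]. Unlike those methods, we retain the tails. The result is the exact identity

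$$K_{ij}=h_k(i)\cdot h_k(j)+\sum_{l=1}^k\big(t_l(i)\cdot t_l(j)\big)\big(\chi_l(i)\cdot\chi_l(j)\big).\tag{3}$$

In terms of the matrices $F_l=\sum_j\beta_j\chi_l(j)t_l(j)^T$, the outputs are

$$(K\beta)_i=h_k(i)\cdot\sum_j\beta_jh_k(j)+\sum_l\chi_l(i)\cdot F_lt_l(i).\tag{4}$$

The first term is cheap to compute. The others involve vectors $F_lt_l(i)$ that are short for most examples. Specifically, $W_i=\sum_l\|F_lt_l(i)\|$ satisfies

$$\frac1{|U|}\sum_{i\in U}W_i^2\le\frac{\|\beta\|_K^2}{r}.\tag{5}$$

### 2.3 Fast evaluation

We estimate the remaining dot products in eq. (4) after applying random linear maps $S_l$ into $\mathbb R^m$. These maps are compositions of count sketches [6], in the manner of [1], and are defined in Appendix A. By eq. (5), the variance is typically of order $k\|\beta\|_K^2/(rm)$. Apart from the factor $k$, this is the accuracy of $rm$ random features, although each term stores only $rD+m$ numbers per example. Moreover,

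$$S_lF_l=\sum_j\beta_j\big(S_l\chi_l(j)\big)t_l(j)^T\tag{6}$$

is one matrix product, and applying it to all the $t_l(i)$ is another. Matrix multiplication plays a similar role in polynomial evaluation [20] and in Valiant's search for correlated pairs among nearly orthogonal vectors [28]. The split in eq. (3) is what makes it effective for arbitrary data.

The algorithm takes $r=\lceil1/(D\delta)\rceil$ and $m=\lceil100k/(r\delta^2)\rceil$. It starts with $U=\{1,\dots,N\}$ and repeats the following steps until $U$ is empty.

1. Compute the split for the current $U$.
2. Draw $O(\log(Nk/\eta))$ fresh copies of the family $(S_l)$. For each $l$ and each $i\in U$, estimate $\chi_l(i)\cdot F_lt_l(i)$ and $\|F_lt_l(i)\|$ by the medians of their sketched values.
3. For the $\lceil|U|/2\rceil$ examples with the smallest estimates of $W_i$, output the resulting estimate of eq. (4). Remove them from $U$.

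**Theorem 1** *Let $K$ be a Gaussian or polynomial Gram matrix, let $\beta\in\mathbb R^N$, and let $\delta,\nu\in(0,1]$. A vector $\hat z$ with*

$$\|\hat z-K\beta\|_\infty\le\delta\,\|\beta\|_{K+\nu I}$$

*can be computed in $\tilde O\big(c_K(N+\delta^{-2})\,\delta^{-1.26}\big)$ operations. For any product kernel, the same holds with $\nu=0$ and $c_K=k^2D^2$.*

The proof, including eqs. (3) and (5), is in Appendix A. The parameter $\nu$ absorbs the error in factoring the Gaussian kernel and enters the cost only through $\log(1/\nu)$.

## 3 Regularized loss minimization

Let $\Phi:\mathbb R^N\to[0,\infty)$ be convex and differentiable, and suppose that for some $\Lambda\ge1$,

$$\|\nabla\Phi(u)-\nabla\Phi(u')\|_1\le\Lambda\|u-u'\|_\infty.$$

Consider minimizing

$$P(\beta)=\Phi(K\beta)+\tfrac12\|\beta\|_K^2.\tag{7}$$

If $\Phi^*$ is the convex conjugate of $\Phi$, every $g\in\mathbb R^N$ gives a lower bound

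$$\mathcal D(g)=-\Phi^*(g)-\tfrac12\|g\|_K^2\le\min P.\tag{8}$$

Theorem 1 does not suffice by itself. Accelerated gradient descent takes about $\sqrt\Lambda$ steps, and an accurate kernel sum at every step would use up the savings. We therefore organize the computation so that most sums are corrections, for which low relative accuracy is enough.

### 3.1 Residuals

Let $\Psi=\Phi/\Lambda$ and $G=K+\nu I$, with $0<\nu\le1$. In this section and Appendix B, unmarked norms and inner products are those defined by $G$. An *instance* $(z,b,\lambda)$, where $z,b\in\mathbb R^N$ and $\lambda>0$, is the problem of minimizing

$$J(\beta)=\Psi(z+G\beta)+\langle b,\beta\rangle+\tfrac\lambda2\|\beta\|^2.\tag{9}$$

An approximate solution is a pair $(\beta,u)$, where $u$ estimates $z+G\beta$. Its *residual* is

$$\rho(\beta,u)=\frac{\|\nabla\Psi(u)+b+\lambda\beta\|}{\lambda}+\frac{\|u-z-G\beta\|_\infty}{\sqrt\lambda}.\tag{10}$$

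We will see that $\rho$ bounds the distance from $\beta$ to the minimizer. Because errors in the outputs are divided only by $\sqrt\lambda$, kernel sums with tolerance of order $\sqrt\lambda$ are accurate enough.

### 3.2 Recursive updates

Let $\mathrm{Eval}(\beta,\delta)$ be the estimate of Theorem 1 plus $\nu\beta$. It approximates each entry of $G\beta$ to within $\delta\|\beta\|$. Let $q$ be a sufficiently large absolute constant that is a perfect square, and let $T=10\sqrt q$. We use two procedures that call each other.

**Refine**$(z,b,\lambda,\theta)$, for $0<\theta\le1$. Put $\theta'=\theta/(50q)$ and $\beta_0=0$. For $s=1,\dots,1+\lceil\log_2(1/\theta')\rceil$, compute

$$\begin{aligned}
z_s&=z+\mathrm{Eval}(\beta_{s-1},\theta'\sqrt\lambda),\\
(h_s,u_s)&=\mathrm{Coarse}(z_s,\;b+\lambda\beta_{s-1},\;\lambda),\\
\beta_s&=\beta_{s-1}+h_s.
\end{aligned}$$

Return the last pair $(\beta_s,u_s)$.

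**Coarse**$(z,b,\lambda)$. If $\lambda\ge18$, return $\big(-(\nabla\Psi(z)+b)/\lambda,\;z\big)$. Otherwise put $\kappa=(q-1)\lambda$ and $\beta_0=p_0=0$. For $t=1,\dots,T$, with $a_t=2/(t+1)$, compute

$$\begin{aligned}
c_t&=(1-a_t)\beta_{t-1}+a_tp_{t-1},\\
(\beta_t,u_t)&=\mathrm{Refine}\big(z,\;b-\kappa c_t,\;q\lambda,\;1/(9T^2)\big),\\
p_t&=p_{t-1}+(\beta_t-c_t)/a_t.
\end{aligned}$$

Return $(\beta_T,u_T)$.

The first procedure is iterative refinement. The second is the accelerated proximal point method [12, 17]. Their nesting is modeled on recursive preconditioning for linear systems [10, 27].

### 3.3 Total cost

Each level of the recursion makes about $\sqrt q\log q$ times as many calls as the level above it, while its kernel sums are cheaper by a factor of $q^{0.63}$. The top level therefore dominates.

**Theorem 2** *Let $K$ be a Gaussian or polynomial Gram matrix, let $\epsilon\in(0,1]$, and put $M=\Lambda/\epsilon$. We can compute $\beta$ and $u$ such that*

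$$P(\beta)-\mathcal D(\nabla\Phi(u))\le\epsilon\min P,$$

*using $\tilde O\big(c_K(N+M)M^{0.63}\big)$ operations and $\tilde O(M^{0.63})$ evaluations of $\nabla\Phi$.*

The proof is in Appendix B. For the loss $C\sum_i(z_i-y_i)^2$ of ridge regression, or the loss $C\sum_i\ln(1+e^{-y_iz_i})$ of logistic regression, we may take $\Lambda=O(1+CN)$. For fixed $C$ and $\epsilon$, both problems are thus solved in $\tilde O(c_KN^{1.63})$ operations.

## 4 Support vector machines

Given labels $y_i=\pm1$, let $A_{ij}=y_iy_jK_{ij}$. As in [26], we take the hyperplane to pass through the origin. The dual problem is to minimize

$$L(\alpha)=\tfrac12\alpha^TA\alpha-\sum_i\alpha_i\qquad\text{subject to }0\le\alpha_i\le C,\tag{11}$$

and the primal problem is to minimize

$$H(\beta)=\tfrac12\|\beta\|_K^2+C\sum_i\big(1-y_i(K\beta)_i\big)_+.\tag{12}$$

Here $C>0$. For separable data we also allow $C=\infty$, with $\infty\cdot0=0$, which gives the hard margin problem of [26]. Let $V=\min H=-\min L$. Then $0<V\le CN$, and $V\le1/(2\gamma^2)$ whenever the data are separable with margin $\gamma$.

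### 4.1 Subquadratic training

To apply Theorem 2, we smooth the hinge loss in the standard way [19]. Take a guess $B\ge1$ for $V$ and an accuracy $\epsilon_0\le1/20$. Put $a=4B/N$, and define

$$\mathcal A=\Big\{\alpha:0\le\alpha_i\le C,\ \sum_i\alpha_i\le4B\Big\},\qquad\Omega(\alpha)=\frac{\epsilon_0}{1+\ln(1+N)}\sum_i(\alpha_i+a)\ln\Big(1+\frac{\alpha_i}a\Big).$$

The smoothed loss is

$$\Phi(z)=\max_{\alpha\in\mathcal A}\Big[\sum_i\alpha_i(1-y_iz_i)-\Omega(\alpha)\Big].\tag{13}$$

It has $\Lambda=\tilde O(B/\epsilon_0)$, and a suitable $B$ can be found by doubling. This gives our main result.

**Theorem 3** *Let $K$ be any Gaussian or polynomial Gram matrix, and let $\epsilon\in(0,1]$. Without knowing $V$, we can compute a vector $\beta$ and a feasible $\alpha$ such that*

$$(1-\epsilon)V\le-L(\alpha)\le V\le H(\beta)\le(1+\epsilon)V$$

*in $\tilde O\big(c_K(N+M)M^{0.63}\big)$ operations, where $M=(1+V)/\epsilon^2$. In particular, for fixed $\epsilon$:*

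*(i) For fixed finite $C$, the cost is $\tilde O(c_KN^{1.63})$ on every data set.*

*(ii) If $C=\infty$ and the maximum margin is $\gamma\ge N^{-1/2}$, the cost is $\tilde O(c_KN\gamma^{-1.26})$, and the classifier separates every example with margin at least $\gamma/\sqrt{1+\epsilon}$.*

The proof is in Appendix C.

### 4.2 Comparison to other approaches

Like the multiplicative updates of [26], the algorithm changes all the variables at once and addresses the usual quadratic program. For $d\le N^{0.18}$ and the Gaussian kernel, however, the whole computation in case (i) is asymptotically cheaper than one of those updates. Like random features, it relies on random projections. Here they serve only to estimate sums, and the classifier returned is an expansion $\sum_j\beta_jK(x_j,\cdot)$ in the original kernel.

Two known lower bounds place the result in context. Cesa-Bianchi, Mansour, and Shamir [5] exhibit learning problems on which neither reading a subset of the kernel entries nor using a low rank approximation gives substantial savings. Our algorithm lies outside both models, since it uses the tensor structure of the kernel and does not need low rank. Backurs, Indyk, and Schmidt [4] show that, under the strong exponential time hypothesis, Gaussian SVMs require nearly quadratic time at relative accuracy $\exp(-\omega(\log^2N))$. Theorem 3 shows that no such barrier exists at constant accuracy when $V=O(N)$. For $d=N^{o(1)}$, the cost remains strongly subquadratic even at $\epsilon=N^{-0.1}$.

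## 5 Conclusion

The quadratic cost of training a kernel SVM can be avoided without assumptions on the data. Signed kernel sums can be computed quickly with an error that reflects their cancellation, and a recursive solver needs only a few of them at full accuracy.

The result is asymptotic. Its constants are very large, it counts exact real operations, and we make no claim of practical speed. The proofs work with any exponent above $3$ that is valid for the rectangular matrix product. Strassen's algorithm alone gives $N^{1.91}$ in case (i), and optimal matrix multiplication would bring the exponent arbitrarily close to $1.5$. We do not know whether nearly linear time is possible, or whether fast matrix multiplication can be avoided.

## A Proof of Theorem 1

We first treat product kernels, which include the polynomial kernel.

**The split.** By eq. (2), for all $i$ and $j$,

$$\big(h_{l-1}(i)\cdot h_{l-1}(j)\big)\big(\psi_l(i)\cdot\psi_l(j)\big)=h_l(i)\cdot h_l(j)+t_l(i)\cdot t_l(j).\tag{14}$$

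Multiply by $\chi_l(i)\cdot\chi_l(j)$ and sum over $l$. The head terms telescope, giving eq. (3). Multiplying eq. (3) by $\beta_i\beta_j$ and summing over $i,j$ shows that

$$\sum_l\|F_l\|_F^2\le\|\beta\|_K^2.$$

Taking $i=j$ in eq. (14) gives $\|t_l(i)\|^2\le\|h_{l-1}(i)\|^2-\|h_l(i)\|^2$, so $\sum_l\|t_l(i)\|^2\le1$. The second moment matrix of $t_l$ over $U$ is diagonal with entries $\min(\sigma_a,\tau_l)$. Its norm is $\tau_l$ and its trace is at least $r\tau_l$. Hence $\sum_l\tau_l\le1/r$. The Minkowski and Cauchy–Schwarz inequalities now give eq. (5):

$$\Big(\frac1{|U|}\sum_{i\in U}W_i^2\Big)^{1/2}\le\sum_l\sqrt{\tau_l}\,\|F_l\|_F\le\frac{\|\beta\|_K}{\sqrt r}.$$

**The sketches.** A count sketch $\Pi$ is an $m\times Dm$ matrix with independent columns, each having a single random sign in a uniformly random row. Take independent count sketches $\Pi_l$. Let $S_k$ map $1$ to $(1,0,\dots,0)\in\mathbb R^m$, and put $S_{l-1}=\Pi_l(I_D\otimes S_l)$. Then

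$$S_{l-1}\chi_{l-1}(i)=\Pi_l\big(\psi_l(i)\otimes S_l\chi_l(i)\big),$$

so all the vectors $S_l\chi_l(i)$ can be computed in $O(NkDm)$ operations.

For a fixed matrix $X$ with rows $X_p$, expanding the square shows that $\|\Pi X\|_F^2$ has mean $\|X\|_F^2$ and variance

$$\frac2m\sum_{p\ne p'}(X_p\cdot X_{p'})^2\le\frac2m\|X\|_F^4.$$

Each $S_l$ is an isometric embedding followed by at most $k$ independent maps of the form $I\otimes\Pi$. Condition on these in turn. For fixed $w$, we find that $\|S_lw\|^2$ has mean $\|w\|^2$ and second moment at most $(1+2/m)^k\|w\|^4$. Our parameters satisfy $r\delta^2\le1$, so $m\ge100k$, and the variance is at most $(4k/m)\|w\|^4$.

By polarization applied to unit vectors, followed by scaling, $S_lw\cdot S_lw'$ has mean $w\cdot w'$ and standard deviation at most $2\sqrt{k/m}\,\|w\|\|w'\|$. By Chebyshev's inequality,

$$|S_lw\cdot S_lw'-w\cdot w'|\le4\sqrt{k/m}\,\|w\|\|w'\|\tag{15}$$

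with probability at least $3/4$. The sketches in each round are independent of its split. Hoeffding's inequality and a union bound therefore show that, with probability $1-\eta$, all the medians in all rounds obey eq. (15).

**Accuracy.** Assume this event. Since $4\sqrt{k/m}\le1/2$, the estimate of $W_i$ lies between $\sqrt{1/2}\,W_i$ and $\sqrt{3/2}\,W_i$. By eq. (5), at least half the examples in $U$ have $W_i\le\sqrt{2/r}\,\|\beta\|_K$. Every example selected in step 3 therefore has $W_i\le\sqrt{6/r}\,\|\beta\|_K$. Since $\|\chi_l(i)\|\le1$, its output has error at most

$$4\sqrt{k/m}\;W_i\le10\sqrt{k/(mr)}\,\|\beta\|_K\le\delta\|\beta\|_K.$$

**Cost.** There are $O(\log N)$ rounds. Let $n=\lceil2/\delta\rceil$, so that $m=O(kDn)$. In each round, each copy of the sketches costs $O(Nk^2D^2n)$ to apply.

Suppose $r\ge2$, so that $rD\le n$. For each $l$ we need one diagonalization, at cost $O(n^3)$, and four matrix products. These compute $\Sigma_l$, the change of basis in eq. (2), the matrix in eq. (6), and the vectors $S_lF_lt_l(i)$. In some order, the dimensions of each product are at most $N$, $n$, and $O(kDn)$. Each thus splits into $O(kD(1+N/n^2))$ products with dimensions $n,n,n^2$, and costs

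$$O\big(kD(N+n^2)n^{1.26}\big).$$

The remaining norms and dot products cost $O(Nm)$ for each $l$. If $r=1$, then every $c_a=1$, the change of basis can be omitted, and ordinary multiplication costs $O(NmD)$ for each $l$. Summing over $l$ proves the theorem for product kernels.

**The Gaussian kernel.** Rescale so that $\sigma=1$, and first suppose $d=1$. For $0<\zeta\le1/2$, put

$$\ell=\lceil\log_2N\rceil+1,\qquad\Delta=\sqrt{8\ell\ln(1/\zeta)}.$$

Sort the points and shorten every gap longer than $\Delta$ to exactly $\Delta$. A distance changes only if it is at least $\Delta$ both before and after, so kernel entries change by at most $\zeta$. All differences $u=x_i-x_j$ now satisfy $|u|\le(N-1)\Delta$.

For a period $Q\ge\Delta$, let $\vartheta_Q(u)=\sum_{b\in\mathbb Z}e^{-(u-bQ)^2/2\ell}$. Apart from the nearest one, the points of $Q\mathbb Z$ lie at distances at least $Q/2,Q,3Q/2,\dots$ from $u$. Hence

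$$\vartheta_Q(u)/\vartheta_Q(0)=e^{-\operatorname{dist}(u,Q\mathbb Z)^2/2\ell}+O(\zeta).\tag{16}$$

By Poisson summation, the left side equals $\sum_{a\in\mathbb Z}w_a\cos(2\pi au/Q)$, where the $w_a\propto e^{-2\pi^2\ell a^2/Q^2}$ sum to one. Keeping the $O(Q\sqrt{\ln(1/\zeta)/\ell})$ central terms discards weight at most $\zeta$. The truncated sum is a dot product of vectors of norm at most one, with entries $\sqrt{w_a}\cos(2\pi ax/Q)$ and $\sqrt{w_a}\sin(2\pi ax/Q)$.

Multiply the $\ell$ truncated kernels with periods $Q=p\Delta$, where $p$ runs over the first $\ell$ primes. If $|u|\le\Delta/2$, eq. (16) shows that the product is $e^{-u^2/2}+O(\ell\zeta)$.

If $|u|>\Delta/2$, then $u$ is at distance at least $\Delta/2$ from one of the lattices $p\Delta\mathbb Z$. Otherwise, the unique integer within distance less than $1/2$ of $u/\Delta$ would be divisible by all $\ell$ primes. This is impossible, since that integer is nonzero and at most $N<2^\ell$ in magnitude. Thus one factor is $O(\zeta)$, and so are both the product and $e^{-u^2/2}$.

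For general $d$, multiply these approximations over the coordinates. We obtain a product kernel $\hat K$ with $k=d\ell$, with $D$ polylogarithmic in $N/\zeta$, and with entrywise error $O(d\ell\zeta)$. Its factors take $\tilde O(Nd)$ operations to compute. Choose $\zeta$ so that the entrywise error is at most $\nu\delta/(2N)$. Then $\|\hat K-K\|_{\rm op}\le\nu\delta/2$, and so

$$\|\beta\|_{\hat K}\le\|\beta\|_{K+\nu I},\qquad\|(\hat K-K)\beta\|_\infty\le\tfrac\delta2\|\beta\|_{K+\nu I}.$$

Evaluating $\hat K\beta$ with tolerance $\delta/2$ completes the proof. ∎

## B Proof of Theorem 2

Each call to Eval uses fresh randomness. By a union bound, at a logarithmic cost, we may assume that all calls succeed. For a given instance, let $\beta^*$ be the minimizer and $R=\|\beta^*\|$. Put $u^*=z+G\beta^*$, and note that $\rho(\beta^*,u^*)=0$.

**The residual bounds the error.** We claim that every pair satisfies

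$$\|\beta-\beta^*\|\le\rho(\beta,u).\tag{17}$$

Write $\Delta=\beta-\beta^*$, $e=u-z-G\beta$, and $f=\nabla\Psi(u)+b+\lambda\beta$. Then $u-u^*=e+G\Delta$, and the difference $w=\nabla\Psi(u)-\nabla\Psi(u^*)$ equals $f-\lambda\Delta$. A convex function whose gradient is 1-Lipschitz from $\ell_\infty$ to $\ell_1$ satisfies $\|w\|_1^2\le w^T(u-u^*)$ [19, Theorem 2.1.5]. Therefore

$$\lambda\|\Delta\|^2\le\langle f,\Delta\rangle+\|w\|_1\|e\|_\infty-\|w\|_1^2\le\|f\|\|\Delta\|+\tfrac14\|e\|_\infty^2.$$

Solving this quadratic inequality gives eq. (17).

We next prove two guarantees, by induction from large $\lambda$ to small:

- **(a)** Coarse returns a pair with $\|\beta-\beta^*\|\le R/2$ and $\rho\le5qR$.
- **(b)** Refine returns a pair with $\rho\le\theta R$.

**Guarantee (a) for $\lambda\ge18$.** The first term of the residual vanishes. Since $G_{ii}\le2$, we have $\|G\beta\|_\infty\le\sqrt2\|\beta\|$. By eq. (17), $\rho\le\|\beta\|/3\le(R+\rho)/3$. Thus $\rho\le R/2$, which gives both claims.

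**Guarantee (a) at $\lambda$ implies (b) at $\lambda$.** Let $\rho_s$ be the residual for the instance passed to Coarse in round $s$, and let $h_s^*$ be the minimizer of that instance. The accuracy of Eval implies that, for every pair $(h,u)$,

$$\rho(\beta_{s-1}+h,u)\le\rho_s(h,u)+\theta'\|\beta_{s-1}\|.\tag{18}$$

Let $d_s=\|\beta_s-\beta^*\|$, and suppose $d_{s-1}\le R$, as holds for $s=1$. Applying eqs. (17) and (18) to the exact solution of the inner instance gives $\|\beta_{s-1}+h_s^*-\beta^*\|\le2\theta'R$. Hence

$$\|h_s^*\|\le d_{s-1}+2\theta'R,\qquad d_s\le\tfrac12\|h_s^*\|+2\theta'R\le\tfrac12d_{s-1}+3\theta'R.$$

It follows that $d_s\le R$ and $d_s\le(2^{-s}+6\theta')R$ for all $s$. In the last round, $\|h_s^*\|\le9\theta'R$. By (a) and eq. (18), the final residual is at most $(45q+2)\theta'R\le\theta R$.

**Guarantee (b) at $q\lambda$ implies (a) at $\lambda<18$.** Up to a constant, the objective passed to Refine in step $t$ is $J(\beta)+\frac\kappa2\|\beta-c_t\|^2$. Let $\bar\beta_t$ be its minimizer, and define

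$$e_t=\beta_t-\bar\beta_t,\qquad j_t=\frac{2\big(J(\bar\beta_t)-J(\beta^*)\big)}{\kappa a_t^2},\qquad E_t=\big(j_t+\|\beta^*-p_t\|^2\big)^{1/2}.$$

Set $\bar\beta_0=e_0=0$ and $j_0=0$, so that $E_0=R$. With $\xi=R/(3T^2)$, we show by induction on $t$ that

$$\|e_t\|\le\xi,\qquad E_t\le R+3tT\xi\le2R.\tag{19}$$

The updates imply $\beta_t=(1-a_t)\beta_{t-1}+a_tp_t$. If eq. (19) holds before step $t$, then all earlier iterates, and hence $c_t$, lie within $2R$ of $\beta^*$. So does $\bar\beta_t$, because the proximal map of $J$ is nonexpansive and fixes $\beta^*$. Thus $\|\bar\beta_t\|\le3R$. By (b), the inner residual is at most $\xi$, and by eq. (17), so is $\|e_t\|$.

Let $w=(1-a_t)\bar\beta_{t-1}+a_t\beta^*$. Strong convexity of the inner objective gives

$$J(\bar\beta_t)+\tfrac\kappa2\|w-\bar\beta_t\|^2\le J(w)+\tfrac\kappa2\|w-c_t\|^2.$$

Use the convexity of $J$, together with $a_1=1$ and $(1-a_t)/a_t^2\le1/a_{t-1}^2$ for $t\ge2$, to obtain

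$$j_t+\Big\|\frac{w-\bar\beta_t}{a_t}\Big\|^2\le j_{t-1}+\Big\|\frac{w-c_t}{a_t}\Big\|^2.$$

The two vectors here are

$$\frac{w-\bar\beta_t}{a_t}=\beta^*-p_t+\frac{e_t-(1-a_t)e_{t-1}}{a_t},\qquad\frac{w-c_t}{a_t}=\beta^*-p_{t-1}-\frac{(1-a_t)e_{t-1}}{a_t}.$$

Taking square roots and applying the triangle inequality gives $E_t\le E_{t-1}+3\xi/a_t$. Since $1/a_t\le T$, this proves eq. (19).

Finally, $J$ is $\lambda$-strongly convex, so

$$\|\beta_T-\beta^*\|\le\sqrt{\kappa/\lambda}\;a_TE_T+\xi\le0.4R+\xi\le R/2.$$

Comparing eq. (10) for the inner and outer instances gives $\rho(\beta_T,u_T)\le q\xi+q\|\beta_T-c_T\|\le5qR$. This proves (a).

**The duality gap.** Put $\theta=\sqrt\epsilon/3$ and $\nu=\theta^2/\Lambda$. Let $(\beta,u)=\mathrm{Refine}(0,0,1/\Lambda,\theta)$ and $g=\nabla\Phi(u)$. By (b) and eq. (17),

$$\|\beta+g\|+\sqrt\Lambda\,\|u-G\beta\|_\infty\le\theta R,\qquad\|\beta\|\le2R.$$

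Since $\Phi^*(g)=g^Tu-\Phi(u)$, we have the identity

$$P(\beta)-\mathcal D(g)=\big[\Phi(K\beta)-\Phi(u)-g^T(K\beta-u)\big]+\tfrac12\|\beta+g\|_K^2.\tag{20}$$

The bracket is at most $\frac\Lambda2\|K\beta-u\|_\infty^2$. Also, $\sqrt\Lambda\|(G-K)\beta\|_\infty\le\sqrt{\Lambda\nu}\,\|\beta\|\le2\theta R$. The gap is therefore at most $\frac12(3\theta R)^2=\epsilon R^2/2$.

To bound $R$, let $P_G$ and $\mathcal D_G$ denote eqs. (7) and (8) with $G$ in place of $K$. Their gap vanishes at $\beta^*$ and $g^*=-\beta^*$, by the analogue of eq. (20). Since $\Phi\ge0$ and $G\succeq K$,

$$\tfrac12R^2\le P_G(\beta^*)=\mathcal D_G(g^*)\le\mathcal D(g^*)\le\min P.$$

**Cost.** A call to Coarse with $\lambda<18$ makes $n_q=O(\sqrt q\log q)$ calls to Coarse at $q\lambda$. It makes equally many calls to Eval, with tolerance a constant multiple of $\sqrt\lambda$. Fix $q$ so that $n_q\le q^{0.63}/2$. At depth $j$ below a call with $\lambda=1/\Lambda$, there are $n_q^j$ calls, each with $\lambda=q^j/\Lambda$. By Theorem 1, the total cost is

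$$\sum_j n_q^j\;\tilde O\big(c_K(N+\Lambda)(\Lambda/q^j)^{0.63}\big)=\tilde O\big(c_K(N+\Lambda)\Lambda^{0.63}\big).$$

There are $O(\Lambda^{0.63})$ calls at the base, each using one gradient. The outermost Refine makes $O(\log(2/\epsilon))$ calls to Coarse, and equally many to Eval with tolerance $\Theta(M^{-1/2})$. These give the stated bounds. ∎

## C Proof of Theorem 3

Let $\alpha^*$ minimize eq. (11). The vector with entries $y_i\alpha_i^*$ minimizes $H$, so $\frac12\|\alpha^*\|_A^2\le V$. Since $\sum_i\alpha_i^*=V+\frac12\|\alpha^*\|_A^2$, we have

$$V\le\sum_i\alpha_i^*\le2V.\tag{21}$$

**The smoothed loss.** Let $s=\epsilon_0/(1+\ln(1+N))$. On $\mathcal A$ we have $\alpha_i/a\le N$ and $a\ln(1+\alpha_i/a)\le\alpha_i$. Hence

$$0\le\Omega(\alpha)\le\epsilon_0\sum_i\alpha_i.\tag{22}$$

The Hessian of $\Omega$ is diagonal with entries $s/(\alpha_i+a)$, and $\sum_i(\alpha_i+a)\le8B$. By Cauchy–Schwarz, $\Omega$ is $s/(8B)$-strongly convex in the $\ell_1$ norm on $\mathcal A$. The maximizer $\alpha(z)$ in eq. (13) is therefore unique and $(8B/s)$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\nabla\Phi(z)_i=-y_i\alpha_i(z)$. Taking $\alpha=0$ shows that $\Phi\ge0$. Theorem 2 thus applies with $\Lambda=8B/s$.

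The entry $\alpha_i(z)$ is obtained by clipping $a\,e^{(1-y_iz_i-\mu)/s-1}-a$ to $[0,C]$, where $\mu\ge0$ is the least value for which the entries sum to at most $4B$. The sum is piecewise linear in $e^{-\mu/s}$. Sorting its breakpoints gives the gradient in $O(N\log N)$ operations.

Let $(\beta,u)$ be the output of Theorem 2 at accuracy $\epsilon_0$, and put $\alpha=\alpha(u)$. Then $\mathcal D(\nabla\Phi(u))=-L(\alpha)-\Omega(\alpha)$, so

$$-L(\alpha)\ge(1-\epsilon_0)\min P,\qquad P(\beta)\le(1+\epsilon_0)\min P.\tag{23}$$

We also have $P\le H$. Substituting any $\alpha'\in\mathcal A$ in eq. (13) and minimizing over $\beta$ gives a bound in the other direction. Together, these yield

$$-L(\alpha')-\epsilon_0\sum_i\alpha_i'\le\min P\le V.\tag{24}$$

**Accuracy when $B\ge V$.** By eq. (21), $\alpha^*\in\mathcal A$, so $\min P\ge(1-2\epsilon_0)V$. Hence

$$-L(\alpha)\ge(1-3\epsilon_0)V.\tag{25}$$

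For the primal bound, let $z=K\beta$. By eq. (22) and linear programming duality, there is a $t\ge0$ such that

$$\Phi(z)\ge\max_{\alpha'\in\mathcal A}\sum_i\alpha_i'(1-\epsilon_0-y_iz_i)=4Bt+C\sum_i(1-\epsilon_0-t-y_iz_i)_+.$$

Put $c=1-\epsilon_0-t$. Eqs. (23) and (24) give

$$\tfrac12\|\beta\|_K^2+C\sum_i(c-y_iz_i)_+\le(1+\epsilon_0-4t)V.\tag{26}$$

In particular $t\le(1+\epsilon_0)/4$, so $0<c\le1$. The left side of eq. (26) is at least $c^2H(\beta/c)\ge c^2V$. Thus $1-2\epsilon_0-2t\le1+\epsilon_0-4t$, which implies $c\ge1-3\epsilon_0$. Replacing $c$ by $1-3\epsilon_0$ can only decrease the left side of eq. (26), so

$$H\Big(\frac{\beta}{1-3\epsilon_0}\Big)\le\frac{1+\epsilon_0}{(1-3\epsilon_0)^2}\,V.$$

With $\epsilon_0=\epsilon/20$, the vectors $\alpha$ and $\beta/(1-3\epsilon_0)$ have the required accuracy.

**Finding $B$.** Run the method with $\epsilon_0=0.01$ for $B=1,2,4,\dots$, stopping as soon as $\sum_i\alpha_i\le3B$.

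The search stops if $B\ge V$. Indeed, the optimality of $\alpha^*$ and eq. (25) give $\frac12\|\alpha-\alpha^*\|_A^2\le L(\alpha)-L(\alpha^*)\le0.03V$. Consequently,

$$\sum_i\alpha_i=-L(\alpha)+\tfrac12\|\alpha\|_A^2\le V+\big(1+\sqrt{0.03}\big)^2V<3B.$$

The search does not stop if $V>32B$. In that case, scale $\alpha^*$ to have sum $4B$. By eq. (21), the scaling factor is at most $4B/V$, and the result lies in $\mathcal A$. Eq. (24) gives $\min P\ge3.96B-16B^2/V>3.46B$. By eq. (23), $\sum_i\alpha_i\ge-L(\alpha)>3B$.

The search therefore ends with $V\le32B$ and $B\le2\max(V,1)$. Make one final run with $32B$ in place of $B$ and with $\epsilon_0=\epsilon/20$. Allow the $j$th run of the search a failure probability of $\eta2^{-j-1}$, and the final run $\eta/2$. Every run has $\Lambda/\epsilon_0=\tilde O((1+V)/\epsilon^2)$, so Theorem 2 gives the stated cost.

Case (i) follows from $V\le CN$. In case (ii), $V=1/(2\gamma^2)$. The finiteness of $H$ at the returned vector means that it satisfies every margin constraint, and its squared norm is at most $(1+\epsilon)/\gamma^2$. ∎
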